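\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\tr{\mathrm{tr}}
\def\one{\mathbf 1}
\def\tb{\bar\theta}

\title{One-Pass Subsampling for Ridge Regression and\\
Nystr\"om Approximation at the Volume Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume sampling selects a few columns of a data matrix that are provably good for ridge regression and low-rank approximation. It avoids the logarithmic oversampling that i.i.d.\ methods need, but it requires the whole matrix at once. We show that its guarantees, including their leading constants, can be obtained in one pass while storing only the sample. The method repeatedly takes a stored column of small ridge leverage score and tosses a coin to either discard it or increase its weight. Our main technical result is a dimension-free inequality for every adaptive process of this kind, with no logarithmic factor and no accumulation of error. As a consequence, a reservoir of $(1+o(1))k/\epsilon$ columns yields a column subset, or a Nystr\"om approximation, whose expected error is within $1+\epsilon$ of the best rank-$k$ error. This number is asymptotically optimal even offline. We also obtain one-pass ridge regression, for noisy and for arbitrary labels, from a number of stored examples proportional to the statistical dimension.
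\end{abstract}

\section{Introduction}

Let $X\in\R^{d\times n}$ have nonzero columns $x_1,\dots,x_n$, of which we can afford to keep, or to label, only a small subset $S\subseteq\{1..n\}$. For ridge regression with parameter $\lambda$, the natural size of $S$ is the statistical dimension
\[
d_\lambda=\tr\big(XX^\top(XX^\top+\lambda I)^{-1}\big).
\]
Derezi\'nski and Warmuth \cite{dw} showed that this size is attainable. Their regularized volume sampling starts from all $n$ columns and deletes them one at a time until $s\ge d_\lambda$ remain. The resulting submatrix $X_S$ satisfies
\begin{equation}\label{eq:dw}
\E\,(X_SX_S^\top+\lambda I)^{-1}\preceq
\frac{n-d_\lambda+1}{s-d_\lambda+1}\,(XX^\top+\lambda I)^{-1}.
\end{equation}
They also showed that i.i.d.\ sampling from any distribution can need $\Omega(d_\lambda\log d_\lambda)$ columns. For low-rank approximation, volume sampling comes within $1+\epsilon$ of the best rank-$k$ error using $k/\epsilon+k-1$ columns, and the leading term cannot be improved \cite{gs}.

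A deletion step in \cite{dw} looks only at the columns that are still present. This suggests interleaving deletions with arrivals, so that the full matrix is never held. The difficulty is that \eqref{eq:dw} is proved by paying a factor $1+1/(|S|-d_\lambda)$ per deletion. These factors telescope when $S$ shrinks, but they compound exponentially when $|S|$ stays near $s$. Existing one-pass methods rely on matrix concentration instead, which brings the logarithm back (Table~\ref{tab}).

We show that neither loss is necessary. Give the columns weights $w\in[0,\infty)^n$, and write $W=\mathrm{diag}(w)$, $Z(w)=XWX^\top+\lambda I$ and $Z=Z(\one)$. The quantity
\begin{equation}\label{eq:c}
c_j(w)=\min_{u:\;x_j^\top u=1}\Big\{\lambda\|u\|^2+\sum_{i\ne j}w_i(x_i^\top u)^2\Big\}
=\frac1{x_j^\top\big(Z(w)-w_jx_jx_j^\top\big)^{-1}x_j}
\end{equation}
measures how well the other columns cover $x_j$. The current ridge leverage score of column $j$ is $w_j/(w_j+c_j)$. For a parameter $\theta>0$, our sampling step is:
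\begin{align*}
&\text{Choose } j \text{ and } b \text{ with } 0<w_j<b\le\theta\,c_j(w),\\
&\text{Set } w_j\leftarrow b \text{ with probability } w_j/b,\text{ and } w_j\leftarrow0\text{ otherwise.}
\tag{\bf $\theta$-Safe Flip}
\end{align*}
Flipping until all scores are roughly $\theta$ or more leaves at most about $d_\lambda/\theta$ columns. Earlier analyses of such steps need $\theta=O(1/\log d)$ or less, whereas we allow $\theta$ to be an absolute constant. The i.i.d.\ lower bound of \cite{dw} does not apply because the scores are recomputed. When a direction is about to be lost, the last columns supporting it have large scores and cannot be flipped.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & Columns & Access to data & Kernel entries read\\\hline
Volume sampling \cite{gs} & $k/\epsilon+k-1$ & offline & $n^2$\\
RPCholesky \cite{cetw,epp} & $O(k/\epsilon+k\sqrt{\log k})$ & a pass per column & $(s+1)n$\\
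Ridge scores \cite{cmm} & $O(k/\epsilon+k\log k)$ & one pass & needs explicit $X$\\
SQUEAK \cite{clv} & $O((k/\epsilon)\log n)$ & one pass & $O(sn)$\\
\textbf{here} & $(1+o(1))\,k/\epsilon$ & one pass & $(s+1)n$
\end{tabular}
\caption{Number $s$ of columns used for a $(1+\epsilon)$-approximation to the best rank-$k$ error. The entry for \cite{clv} follows from its spectral guarantee when a suitable $\lambda$ is supplied.}
\label{tab}
\end{table}

\subsection{Related work}

Repeated resampling by leverage scores was proposed by Kelner and Levin \cite{kl} and analyzed by Kyng, Pachocki, Peng and Sachdeva \cite{kpps}, whose work is the closest to ours. Our process is their resparsification game with scores measured in the current matrix. We also use their device of giving unread columns weight one. They prove a spectral guarantee with logarithmic oversampling, and so does \cite{clv} for kernels. Cohen, Musco and Pachocki \cite{cmp} control expected inverses for an online barrier method, which never discards a sampled vector and whose size carries a logarithmic factor. Wang, Woodruff, Xie and Zhou \cite{wwxz} recently removed the dependence on $n$ from the space of several streaming coresets, with polylogarithmic factors in the other parameters remaining. For scalar weights, reservoirs with optimal variance are known \cite{varopt}.

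Offline column subset selection with $O(k/\epsilon)$ columns is due to \cite{bdm,gs}, and the lower bound to \cite{dv,gs}. The best one-pass bound we know is that of Cohen, Musco and Musco \cite{cmm}. The bias of the inverse of an i.i.d.\ sketch is studied in \cite{dldm,nllm}, conditionally on a good event and for samples of size $\Omega(d\log d)$ or its ridge analogue. For regression with arbitrary labels, $O(d/\epsilon)$ labels suffice offline \cite{cp}, and $O(d_\lambda/\epsilon)$ suffice with regularization \cite{dra}. Our proof follows Burkholder's general method \cite{burk} of finding a function that is concave along all permitted moves.

\subsection{Main results}

We prove results of two kinds:
\begin{enumerate}
\item \textbf{Statistical}: every sequence of safe flips obeys the same kind of matrix expectation bounds as volume sampling.
\item \textbf{Algorithmic}: a reservoir maintained by safe flips matches the offline sample sizes to leading order, for low-rank approximation and for ridge regression.
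\end{enumerate}
Throughout, $X$ is fixed before any coin is tossed and $O(\cdot)$ hides only absolute constants. We write $P_S$ for the orthogonal projection onto the span of $X_S$, and $\|u\|_M^2=u^\top Mu$.

\begin{definition}
A \emph{$\theta$-safe process} for $(X,\lambda)$ starts from $w=\one$ and makes an almost surely finite number of $\theta$-safe flips. The choices of $j$ and $b$, and the decision to stop, may depend arbitrarily on the past.
\end{definition}

\begin{theorem}\label{thm:main}
For every $0<\theta\le1/600$ there is $\tb\le16\theta$, with $\tb=(1+O(\theta^{1/3}))\theta$, such that the following holds. For any $X$, any $\lambda>0$ and any $\theta$-safe process, the final weights $w$ and their support $S$ satisfy $\E\,w=\one$ and
\begin{align}
\E\;(W-I)X^\top Z(w)^{-1}X(W-I)&\preceq\tb\,I,\label{eq:self}\\
\E\;Z(w)^{-1}&\preceq(1+\tb)\,Z^{-1},\label{eq:inv}\\
\E\;X^\top(I-P_S)X&\preceq\tb\lambda\,I.\label{eq:nys}
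\end{align}
\end{theorem}

Inequality \eqref{eq:inv} is the counterpart of \eqref{eq:dw}. Inequality \eqref{eq:nys} is the counterpart of the expected projection formula for determinantal processes \cite{dkm}. The constant in \eqref{eq:self} is asymptotically sharp: for one column flipped to $b=\theta c_1$, the left side tends to $\theta/(1+\theta)$ as $\|x_1\|\to0$.

Our main application is column subset selection under a hard memory limit. Let $X_{(k)}$ be the best rank-$k$ approximation of $X$. The procedure Reservoir is given in Section~\ref{sec:alg}. It needs no knowledge of $n$ or of the spectrum.

\begin{theorem}\label{thm:css}
There is an absolute constant $\theta_0>0$ such that for any $X$, any $s$ and any $0<\theta\le\theta_0$, $\mathrm{Reservoir}(\theta,0,s)$ makes one pass, never holds more than $s+1$ columns, and accesses them only through at most $(s+1)n$ inner products. It returns a set $S$ of size at most $s$ such that, for every $1\le k\le\theta s/4$,
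\[
\E\,\|X-P_SX_{(k)}\|_F^2\le
\Big(1+\Big(1+O\big(\theta^{1/3}+\tfrac k{\theta s}\big)\Big)\frac ks\Big)\,\|X-X_{(k)}\|_F^2 .
\]
In particular, for every $k$ and $\epsilon\in(0,1]$, the factor $1+\epsilon$ is achieved with $s=(1+O(\epsilon^{1/4}))\,k/\epsilon$.
\end{theorem}

The same bound holds for the smaller error $\|X-P_SX\|_F^2$. For a kernel matrix $K=X^\top X$, this is the Nystr\"om error $\tr(K-K_{:,S}K_{S,S}^+K_{S,:})$. By \cite[Lemma 6.2]{gs}, there are matrices on which every set of $s$ columns has error ratio at least $1+k/s-o(1)$. So to leading order, \emph{one pass costs no additional columns}. As in \cite{cmm}, the output of the pass is the subset. Writing out $P_SX$ requires reading the data again.

Next we return to the noise model of \cite{dw}. The estimator is the ordinary unweighted ridge estimator $\hat\beta_S=(X_SX_S^\top+\lambda I)^{-1}X_Sy_S$.

\begin{theorem}\label{thm:noisy}
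Given $n$, a budget $0<m\le n$, $\lambda>0$ and $0<\theta\le1/600$, there is a one-pass algorithm, using only inner products, that holds at most $m+2d_{\lambda n/m}/\theta$ columns in expectation after each arrival and returns $S$ with
\[
\E\,(X_SX_S^\top+\lambda I)^{-1}\preceq(1+\tb)\big(\tfrac mnXX^\top+\lambda I\big)^{-1}.
\]
Suppose that $y=X^\top\beta^\circ+\xi$, where $\E\,\xi=0$ and $\mathrm{Var}[\xi]\preceq\sigma^2I$, and that $\lambda\|\beta^\circ\|^2\le\sigma^2$. Then
\[
\E_S\E_\xi\,\tfrac1n\|X^\top(\hat\beta_S-\beta^\circ)\|^2\le(1+\tb)\,\frac{\sigma^2d_{\lambda n/m}}m .
\]
\end{theorem}

Since $d_{\lambda n/m}\le d_\lambda$, a reservoir of expected size $O(d_\lambda)$ gives prediction error below $\sigma^2$, which i.i.d.\ sampling cannot guarantee. For $m\gg d_\lambda$, the choice $\theta=\sqrt{d_\lambda/m}$ recovers the bound of \cite{dw} to leading order. The smaller dimension $d_{\lambda n/m}$ appeared in the offline setting in \cite{dlm}.

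When the features are explicit, the noise model can be dropped. Let $L(\beta)=\|X^\top\beta-y\|^2+\lambda\|\beta\|^2$.

\begin{theorem}\label{thm:agn}
Given $\lambda>0$, $\epsilon\in(0,1]$ and a bound $\bar d\ge\max\{d_\lambda,1\}$, there is a one-pass algorithm whose peak number of stored vectors has expectation at most $(1+O(\epsilon^{1/4}))\,\bar d/\epsilon$. After the pass it queries the labels of its stored columns and returns $\hat\beta$ such that, for every fixed $y\in\R^n$,
\[
\E\,L(\hat\beta)\le(1+\epsilon)\min_\beta L(\beta).
\]
For integer $\bar d$, no algorithm with this guarantee has a worst-case expected number of labels below $\bar d/\epsilon$.
\end{theorem}

Section~\ref{sec:stat} proves Theorem~\ref{thm:main} and two moment bounds. Section~\ref{sec:alg} presents the reservoir and proves the other three theorems.

\section{Statistical guarantees}\label{sec:stat}

By \eqref{eq:c}, the function $c_j$ is positive, smooth, concave and nondecreasing in $w$, and it does not depend on $w_j$. Moreover,
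\begin{equation}\label{eq:basic}
x_j^\top Z(w)^{-1}x_j=\frac1{w_j+c_j}\le\frac1{c_j},\qquad c_j\,x_jx_j^\top\preceq Z(w).
\end{equation}
A \emph{safe segment} is obtained by fixing all weights except $w_j$ and letting $w_j$ range over $[0,\theta c_j]$. Primes denote derivatives in $w_j$ along such a segment. A flip stays in one safe segment, preserves the mean of $w_j$, and has variance $w_j(b-w_j)$. So if $F''\le C$ on the segment, the flip increases $F$ by at most $\frac C2w_j(b-w_j)$ in expectation. In particular, a function that is concave on all safe segments is a supermartingale.

All our statements apply to a process started from any state $w^0$. To see this, drop the columns of weight zero, and replace $x_i$ by $\sqrt{w^0_i}\,x_i$ and $w_i$ by $w_i/w_i^0$. Safe flips remain safe.

\subsection{Proof of Theorem \ref{thm:main}}

By Fatou's lemma, it suffices to prove \eqref{eq:self}--\eqref{eq:nys} when the number of flips is bounded. In that case $w$ is a bounded martingale, so $\E\,w=\one$. The identity $\E\,w=\one$ in general is proved after Lemma~\ref{lem:mom}.

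We first note that \eqref{eq:self}, with any constant $\tb$, implies the other two bounds with the same constant. Multiply \eqref{eq:self} by $X$ on the left and by $X^\top$ on the right. Since $X(W-I)X^\top=Z(w)-Z$ and $\E\,Z(w)=Z$, we get
\[
Z\,\E[Z(w)^{-1}]\,Z-Z\preceq\tb XX^\top\preceq\tb Z,
\]
which is \eqref{eq:inv}. For \eqref{eq:nys}, use $(I-P_S)X=-(I-P_S)X(W-I)$ and $I-P_S\preceq\lambda Z(w)^{-1}$.

The obstacle to proving \eqref{eq:self} is that the inverse is convex, so every flip increases it on average. We offset this by evaluating the inverse at slightly smaller weights, which are themselves convex along safe segments. For now assume only $\theta\le1/288$, and define
\[
a=\sqrt{8\theta}\le\tfrac16,\qquad g_i=\theta c_i(w),\qquad
h_i=\frac{w_ig_i}{w_i+g_i},\qquad Y=Z(w-ah).
\]
Since $0\le h_i\le w_i$, we have $(1-a)Z(w)\preceq Y\preceq Z(w)$.

\begin{lemma}\label{lem:h}
On a safe segment in coordinate $j$,
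\[
0\le h_j'\le1,\qquad -h_j''\ge\frac1{4\theta c_j}=\frac2{a^2c_j},\qquad
-h_i''\ge\frac{2(h_i')^2}{w_i}\quad\text{for } i\ne j \text{ with } w_i>0.
\]
\end{lemma}
\begin{proof}
On the segment, $g_j$ is constant and $w_j\le g_j$. Hence $h_j'=g_j^2/(w_j+g_j)^2$ and $-h_j''=2g_j^2/(w_j+g_j)^3\ge1/(4g_j)$. For $i\ne j$, the weight $w_i$ is constant and $g_i''\le0$, so
\[
h_i'=\frac{w_i^2g_i'}{(w_i+g_i)^2},\qquad
-h_i''\ge\frac{2w_i^2(g_i')^2}{(w_i+g_i)^3}\ge\frac{2(h_i')^2}{w_i}.\qedhere
\]
\end{proof}

Indices $i\ne j$ with $w_i=0$ have $h_i\equiv0$ on the segment, and we omit them from sums. Moving $w_j$ can change every corrected weight $w_i-ah_i$. The next lemma shows that the curvature of these weights pays for all the changes together.

\begin{lemma}\label{lem:key}
On every safe segment, $\;Y'Y^{-1}Y'\preceq\frac a{1-a}\,Y''$.
\end{lemma}
\begin{proof}
Fix $u\in\R^d$. Put $e_i=x_i^\top u$ and $D_i=-ah_i''e_i^2\ge0$. Then
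\[
u^\top Y''u=\sum_iD_i,\qquad
Y'u=(1-ah_j')e_jx_j-\sum_{i\ne j}ah_i'e_ix_i .
\]
By \eqref{eq:basic} and Lemma~\ref{lem:h}, the first term of $Y'u$ has squared $Z(w)^{-1}$-norm at most $e_j^2/c_j\le\frac a2D_j$. Since $W^{1/2}X^\top Z(w)^{-1}XW^{1/2}\preceq I$, the remaining sum has squared $Z(w)^{-1}$-norm at most
\[
\sum_{i\ne j}\frac{a^2(h_i')^2e_i^2}{w_i}\le\frac a2\sum_{i\ne j}D_i .
\]
Therefore $\|Y'u\|^2_{Z(w)^{-1}}\le a\,u^\top Y''u$. The claim follows from $Y^{-1}\preceq Z(w)^{-1}/(1-a)$.
\end{proof}

Define the \emph{cost} of a flip as $w_j(b-w_j)/c_j$, and let $C_j$ be the total cost of all flips of column $j$.

\begin{lemma}\label{lem:cost}
For every $r\in\R^n$,
\[
\E\,\|X(W-I)r\|^2_{Z(w)^{-1}}\le\frac1{1-3a}\sum_jr_j^2\,\E\,C_j .
\]
Moreover, from any state, the expected cost of all future flips of column $j$ is at most $8\theta w_j$.
\end{lemma}
\begin{proof}
Let $v=X(W-I)r$ and $\Psi=v^\top Y^{-1}v$. Then $\Psi(\one)=0$ and $\Psi\ge\|v\|^2_{Z(w)^{-1}}$. Put $u=Y^{-1}v$. On a safe segment, $v'=r_jx_j$ and $v''=0$, so
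\[
\Psi''=2\|v'-Y'u\|^2_{Y^{-1}}-u^\top Y''u .
\]
Since $\frac{1-3a}{1-a}+\frac{2a}{1-a}=1$, convexity of the squared norm gives
\[
\|v'-Y'u\|^2_{Y^{-1}}\le\frac{1-a}{1-3a}\|v'\|^2_{Y^{-1}}+\frac{1-a}{2a}\|Y'u\|^2_{Y^{-1}}
\le\frac{r_j^2}{(1-3a)c_j}+\frac12u^\top Y''u,
\]
where the last step uses \eqref{eq:basic} and Lemma~\ref{lem:key}. Thus $\Psi''\le2r_j^2/((1-3a)c_j)$. A flip of $j$ therefore increases $\Psi$ in expectation by at most $r_j^2/(1-3a)$ times its cost. Summing over the flips proves the first claim.

By Lemma~\ref{lem:h}, a flip of $j$ decreases $h_j$ in expectation by at least $1/(8\theta)$ times its cost, and no other flip increases $h_j$ in expectation. Since $0\le h_j\le w_j$, the second claim follows.
\end{proof}

As $1-3a\ge\frac12$, we have now proved:
\begin{equation}\label{eq:crude}
\text{for all }\theta\le1/288,\text{ inequalities \eqref{eq:self}--\eqref{eq:nys} hold with }16\theta\text{ in place of }\tb.
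\end{equation}
We obtain the sharp constant by applying \eqref{eq:crude} to the matrix with one column removed.

\begin{lemma}\label{lem:sharp}
If $\theta\le1/600$, then $\E\,C_j\le\theta(1+515\,\theta^{1/3})$.
\end{lemma}
\begin{proof}
Let $\delta=\theta^{1/3}$. If $j$ is never flipped then $C_j=0$, so condition on the history just before its first flip. At that moment $w_j=1$. Let $c^0$ be the value of $c_j$ then, and put $\rho=c_j/c^0$. Let $t^*$ be the first later time at which $\rho\notin[(1+\delta)^{-1},1+\delta]$, and let $\mathcal A$ be the event that such a time exists. Off $\mathcal A$, let $t^*$ be the final time.

\emph{Cost up to $t^*$.} Up to and including time $t^*$ we have $w_j\le B:=\theta(1+\delta)c^0$. So the expected sum of the variances of the flips of $j$ is $\E\,w_j(t^*)^2-1\le B$. Each of these flips has $c_j\ge c^0/(1+\delta)$. Their expected cost is therefore at most $\theta(1+\delta)^2$.

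\emph{Cost after $t^*$.} By Lemma~\ref{lem:cost}, its expectation is at most
\[
8\theta\,\E[w_j(t^*)1_{\mathcal A}]=8\theta\,\widetilde{\Pr}(\mathcal A),
\]
where $\widetilde{\Pr}$ is the probability measure with density $w_j(t^*)$. The martingale $w_j$ changes only at flips of $j$. Hence, under $\widetilde{\Pr}$, the flips of all other columns keep their conditional laws.

Consider a flip of some $i\ne j$ before $t^*$. At that time $w_i\le\theta c_i$ and $w_j\le B\le4\theta c_j$. By \eqref{eq:basic},
\[
Z(w)-w_ix_ix_i^\top-w_jx_jx_j^\top\succeq(1-5\theta)Z(w)\succeq\tfrac12Z(w).
\]
So deleting column $j$ reduces $c_i$ by a factor of at most $2$. It follows that, under $\widetilde{\Pr}$ and up to time $t^*$, the other weights form a $2\theta$-safe process for $X$ without column $j$.

Apply \eqref{eq:inv} to this process, with the constant from \eqref{eq:crude}, and evaluate it at $x_j$. This gives $\widetilde\E[1/\rho]\le1+32\theta$ at time $t^*$. Also $\widetilde\E[\rho]\le1$, because $c_j$ is a concave function of the other weights. The variable $\rho+1/\rho-2$ is nonnegative, and on $\mathcal A$ it is at least $\delta^2/2$. Hence $\widetilde{\Pr}(\mathcal A)\le64\theta/\delta^2$. Adding the two parts,
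\[
\E\,C_j\le\theta\big((1+\delta)^2+512\,\theta/\delta^2\big)\le\theta(1+515\,\delta).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:cost} and~\ref{lem:sharp} give \eqref{eq:self} with $\tb=\theta\min\{8,\,1+515\,\theta^{1/3}\}/(1-3a)$, as required.

\subsection{Moment bounds}

To enforce a hard memory limit we need two more estimates. They use the same correction $h$, once with each sign.

\begin{lemma}\label{lem:mom}
Let $\theta\le1/600$ and $p=1/(2a)=1/\sqrt{32\theta}$, and let $M\succeq0$ be nonzero. Every $\theta$-safe process, with states $w^t$ and final state $w$, satisfies:
\begin{enumerate}
\item $\E\big[\tr(MZ(w)^{-1})^2\big]\le4\,\tr(MZ^{-1})^2$.
\item The function $T_M(w)=\lambda\|M\|+\tr(MXWX^\top)$ obeys
\[
\Pr\Big(\sup_tT_M(w^t)\ge z\,T_M(\one)\Big)\le2z^{-p}\qquad\text{for all }z\ge1.
\]
One flip multiplies $T_M$ by at most $1+\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
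\emph{Part 1.} Let
\[
F=\tr(MY^{-1}),\quad Q=\tr(MY^{-1}Y'Y^{-1}Y'Y^{-1}),\quad D=\tr(MY^{-1}Y''Y^{-1}).
\]
On a safe segment $F''=2Q-D$. Cauchy--Schwarz gives $(F')^2\le FQ$, and Lemma~\ref{lem:key} gives $Q\le D/5$. Hence $(F^2)''\le2F(3Q-D)\le0$, so $F^2$ is a supermartingale. Now use $(1-a)Z(w)\preceq Y\preceq Z(w)$.

\emph{Part 2.} Let $m_i=x_i^\top Mx_i$. By \eqref{eq:basic},
\[
c_jm_j\le\|M^{1/2}Z(w)M^{1/2}\|\le T_M(w).
\]
A flip adds at most $\theta c_jm_j$ to $T_M$, which proves the last claim.

Let $N=T_M(w+ah)$, so that $T_M(w)\le N\le(1+a)T_M(w)$. Put $D_i=-ah_i''m_i\ge0$, so that $-N''=\sum_iD_i$. By Lemma~\ref{lem:h} and Cauchy--Schwarz,
\begin{align*}
\big((1+ah_j')m_j\big)^2&\le\frac{2Nm_j}{c_j}\le aND_j,\\
\Big(\sum_{i\ne j}ah_i'm_i\Big)^2&\le\Big(\sum_{i\ne j}w_im_i\Big)\sum_{i\ne j}\frac{a^2(h_i')^2m_i}{w_i}\le\frac a2N\sum_{i\ne j}D_i .
\end{align*}
Hence $(N')^2\le-2aNN''$, and $N^p$ is concave on safe segments. The maximal inequality for nonnegative supermartingales bounds the probability in question by $(1+a)^pz^{-p}\le2z^{-p}$.
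\end{proof}

Since $p>1$, Part 2 with $M=I$ shows that $\sup_tw_i^t$ is integrable. So $\E\,w=\one$ by dominated convergence, which completes the proof of Theorem~\ref{thm:main}.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg} maintains a weighted set $S$ and a regularizer $\mu$. We write $\tilde c_j$ for the minimum in \eqref{eq:c} with $\mu$ in place of $\lambda$ and with the sum restricted to $S$. This is also defined for $\mu=0$. The regularizer grows only when the reservoir overflows, so it stays fixed if $s=\infty$.

\begin{algorithm}[h]
\caption{$\mathrm{Reservoir}(\theta,\lambda,s)$}\label{alg}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$, \ $\mu\leftarrow\lambda$
\FOR{$t=1..n$}
\STATE $S\leftarrow S\cup\{t\}$, \ $w_t\leftarrow1$
\REPEAT
\WHILE{some $j\in S$ has $w_j\le(1-\sqrt\theta)\,\theta\tilde c_j$}
\STATE $b\leftarrow\theta\tilde c_j$
\STATE With probability $w_j/b$ set $w_j\leftarrow b$; otherwise set $w_j\leftarrow0$ and $S\leftarrow S-\{j\}$
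\ENDWHILE
\IF{$|S|>s$}
\STATE If $\mu>0$, set $\mu\leftarrow(1+\sqrt\theta)\mu$; otherwise set $\mu$ to the least positive eigenvalue of $\sum_{i\in S}w_ix_ix_i^\top$
\ENDIF
\UNTIL{$|S|\le s$}
\ENDFOR
\RETURN $S,w$
\end{algorithmic}
\end{algorithm}

\paragraph{Safety.} Give each unread column weight $1$. The minimum in \eqref{eq:c} can only grow when columns are added or the regularizer increases. So every flip is $\theta$-safe for the full matrix $X$ and for every positive regularizer that is at least the current $\mu$. The same reasoning covers reservoirs that are built separately and then merged.

\paragraph{Size.} Let $\gamma=(1-\sqrt\theta)\theta/(1+\theta)$. Let $d_\mu(w)$ be the statistical dimension of $XW^{1/2}$, which is concave and nondecreasing in $w$ for $\mu>0$. When the while loop ends, every stored score $w_j/(w_j+\tilde c_j)$ is at least $\gamma$. These scores sum to the statistical dimension of the stored weighted columns, or to their rank if $\mu=0$. Hence
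\begin{equation}\label{eq:size}
\gamma\,|S|\le d_\mu(w).
\end{equation}

\paragraph{Time.} Each flip evicts a column with probability at least $\sqrt\theta$, so the expected number of flips is at most $n/\sqrt\theta$. Since $\tilde c_j\ge\mu/\|x_j\|^2$, increasing $\mu$ eventually enables a flip. The algorithm therefore terminates almost surely.

All decisions depend only on $\mu$, the weights and the Gram matrix $K_{S,S}$, to which an arrival adds at most $s+1$ distinct entries. For $\mu>0$, the matrix $G=(K_{S,S}+\mu W_{S,S}^{-1})^{-1}$ satisfies $1/G_{jj}=\mu/w_j+\mu/\tilde c_j$. Maintaining it takes $O(|S|^2)$ operations per arrival or flip, and $O(|S|^3)$ per increase of $\mu$.

\subsection{Proof of Theorem \ref{thm:css}}

Let $\Pi$ project onto the top $k$ left singular vectors of $X$, and put
\[
\tau=\|X-X_{(k)}\|_F^2,\qquad \Delta=\|(I-P_S)X_{(k)}\|_F^2,\qquad T(w)=\tr\big((I-\Pi)XWX^\top\big).
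\]
Then $T(\one)=\tau$. Since $(X-X_{(k)})X_{(k)}^\top=0$, we have $\|X-P_SX_{(k)}\|_F^2=\tau+\Delta$. We cannot bound $\E\,\Delta$ directly by \eqref{eq:nys}, because $\mu$ is random and correlated with $S$. We will control $\mu$ through $T$.

\paragraph{Bounding the regularizer.} Let $\kappa=(\gamma s-k)/(1+\sqrt\theta)$. The assumption $1\le k\le\theta s/4$ gives $\kappa\ge1$. We claim that at all times
\begin{equation}\label{eq:mu}
\mu\le T^*/\kappa,\qquad\text{where $T^*$ is the largest value of $T$ so far.}
\end{equation}
The eigenvalues of $\sum_{i\in S}w_ix_ix_i^\top$ beyond the top $k$ sum to at most $T$. Whenever $\mu$ is increased, the stored scores sum to at least $\gamma s$. If $\mu>0$, this gives $\gamma s\le k+T/\mu$, so the new value is at most $T/\kappa$. If $\mu=0$, the stored matrix has at least $\gamma s-k$ positive eigenvalues beyond the top $k$, so the least of them is at most $T/\kappa$. This proves \eqref{eq:mu}.

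If $\tau=0$, then $T\equiv0$ and $\mu$ stays $0$. The process is then safe for every $\lambda>0$, and \eqref{eq:nys} gives $\Delta=0$ almost surely. From now on assume $\tau>0$.

\paragraph{Levels.} Let $\eta=\theta^{1/3}$, $L_\ell=(1+\eta)^\ell\tau$ and $\mu_\ell=L_\ell/\kappa\le L_\ell$. Put $t_0=0$. For $\ell\ge1$, let $t_\ell$ be the first time at which $T>L_\ell$, or $\infty$ if there is none. By \eqref{eq:mu}, the process stopped at $t_\ell$ is $\theta$-safe for the deterministic regularizer $\mu_\ell$.

We use Part 2 of Lemma~\ref{lem:mom} with $M=I-\Pi$. For $\ell\ge2$, the flip that crosses $L_{\ell-1}$ adds at most $\theta(\mu_{\ell-1}+L_{\ell-1})$ to $T$. So $T\le(1+2\theta)L_{\ell-1}$ at time $t_{\ell-1}$, and this also holds for $\ell=1$. To cross $L_\ell$ from that state, $\mu_\ell+T$ must grow by a factor of at least
\[
\frac{\mu_\ell+L_\ell}{\mu_\ell+(1+2\theta)L_{\ell-1}}\ge1+\frac{\eta-2\theta}{2+\eta+2\theta}\ge1+\frac\eta3 .
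\]
By the lemma, applied from that state with regularizer $\mu_\ell$, this has conditional probability at most
\[
2(1+\eta/3)^{-p}=2\exp\big(-\Omega(\theta^{-1/6})\big).
\]
Choose $\theta_0\le1/600$ so that this is at most $\theta^4$ for all $\theta\le\theta_0$. Then $\Pr(t_\ell<\infty)\le\theta^{4\ell}$.

\paragraph{Summing over levels.} On the event $t_\ell=\infty$, the output equals that of the process stopped at $t_\ell$. Write $X_{(k)}=XVV^\top$, where $V$ has $k$ orthonormal columns. Then $\Delta=\tr(V^\top X^\top(I-P_S)XV)$, so \eqref{eq:nys} gives
\[
\E[\Delta;\;t_1=\infty]\le k\tb\mu_1 .
\]
For $\ell\ge2$, define $Z(\cdot)$ with regularizer $\mu_\ell$ and take $M=X_{(k)}X_{(k)}^\top$. Then $\Delta\le\mu_\ell\,\tr(MZ(w)^{-1})$ and $\tr(MZ^{-1})\le k$. Cauchy--Schwarz and Part 1 of Lemma~\ref{lem:mom} give
\[
\E[\Delta;\;t_{\ell-1}<\infty,\ t_\ell=\infty]\le2k\mu_\ell\,\theta^{2(\ell-1)} .
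\]
These events cover all outcomes, since the process is finite. Summing the geometric series,
\[
\E\,\Delta\le k\mu_1(\tb+5\theta^2)=\big(1+O(\theta^{1/3})\big)\frac{\theta k\tau}\kappa .
\]
As $\kappa\ge\theta s\,(1-O(\sqrt\theta)-\frac k{\theta s})$, the stated bound follows.

For the last claim, if $\epsilon$ is below a small absolute constant, take $\theta=\epsilon^{3/4}$ and $s=\lceil(1+C\epsilon^{1/4})k/\epsilon\rceil$ with $C$ large. For larger $\epsilon$, run the algorithm with that constant in place of $\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:noisy}}

Let $R=n/m$. Run $\mathrm{Reservoir}(\theta,\lambda R,\infty)$ with the weights capped at $R$: use $b=\min\{\theta\tilde c_j,R\}$, and never flip a column of weight $R$. The process is still finite and $\theta$-safe.

Since $\E\,w=\one$, at most $m$ columns have weight $R$ in expectation. As in \eqref{eq:size}, the other stored columns number at most $d_{\lambda R}(w)/\gamma$. By concavity, this has expectation at most $d_{\lambda R}/\gamma\le2d_{\lambda R}/\theta$.

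The cap gives $X_SX_S^\top+\lambda I\succeq(XWX^\top+\lambda RI)/R$, so the matrix bound follows from \eqref{eq:inv}. For a fixed $S$, the bias--variance calculation in \cite[proof of Theorem 2]{dw} shows that, under our assumptions,
\[
\E_\xi\|X^\top(\hat\beta_S-\beta^\circ)\|^2\le\sigma^2\,\tr\big(X^\top(X_SX_S^\top+\lambda I)^{-1}X\big).
\]
The right side has expectation at most $(1+\tb)\sigma^2R\,d_{\lambda R}$. Dividing by $n$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:agn}}

Let $\beta^*=Z^{-1}Xy$ and $r=y-X^\top\beta^*$. Then $\|r\|^2\le L(\beta^*)$ and $L(\beta)=L(\beta^*)+\|\beta-\beta^*\|_Z^2$. Since $Xr=\lambda\beta^*$, the weighted estimator $\beta_w=Z(w)^{-1}XWy$ satisfies $\beta_w-\beta^*=Z(w)^{-1}X(W-I)r$. So \eqref{eq:self} gives
\begin{equation}\label{eq:own}
\E\,\|\beta_w-\beta^*\|^2_{Z(w)}\le\tb\,\|r\|^2 .
\end{equation}
We need this bound in the norm of $Z$. We will use small independent reservoirs to repair the directions in which $Z(w)$ is too small.

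\paragraph{The pass.} Let $\theta\le10^{-4}$. Run one main copy of $\mathrm{Reservoir}(\theta,\lambda,\infty)$ and three auxiliary copies of $\mathrm{Reservoir}(\theta^{3/4},\lambda,\infty)$, all independent.

Also run Frequent Directions \cite{fd}. This deterministic one-pass algorithm keeps a matrix $B$ with $q$ columns such that $0\preceq XX^\top-BB^\top\preceq\frac{\|X-X_{(k)}\|_F^2}{q-k}I$ for all $0\le k<q$. If $k$ is the number of eigenvalues of $XX^\top$ above $\lambda$, then $k\le2\bar d$ and $\|X-X_{(k)}\|_F^2\le2\lambda\bar d$. So with $q=\lceil2\bar d+2\bar d/\sqrt\theta\rceil$, the matrix $H=BB^\top+\lambda I$ satisfies
\[
(1-\sqrt\theta)Z\preceq H\preceq Z .
\]

\paragraph{Memory.} Take $M=\lambda Z^{-2}$. Then $T_M(\one)\le1+d_\lambda\le2\bar d$, and concavity gives $d_\lambda(w)\le d_\lambda+T_M(w)-T_M(\one)$. Integrating the tail bound of Lemma~\ref{lem:mom} yields
\[
\E\sup_td_\lambda(w^t)\le\bar d+\frac{4\bar d}{p-1}.
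\]
By \eqref{eq:size}, the main reservoir has expected peak size at most $(1+O(\sqrt\theta))\bar d/\theta$. The auxiliary reservoirs and $B$ add $O(\bar d/\theta^{3/4})$ vectors.

\paragraph{An auxiliary estimator.} For each reservoir put
\[
A=H^{-1/2}Z(w)H^{-1/2},\qquad z=H^{1/2}\beta_w,\qquad e=z-H^{1/2}\beta^* .
\]
The algorithm can compute $A$ and $z$. By \eqref{eq:inv}, $\E\,A^{-1}\preceq2I$.

For $\ell\ge0$, let $(A_\ell,z_\ell,e_\ell)$ come from auxiliary reservoir number $\ell\bmod3$. Let $P_\ell$ project onto the eigenvectors of $A_\ell$ with eigenvalue below $2^{-\ell}$. Define
\[
\tilde z=\sum_{\ell\ge0}P_0P_1\cdots P_{\ell-1}(I-P_\ell)\,z_\ell .
\]
Since $P_\ell=0$ for large $\ell$, the sum is finite and its matrix coefficients add up to $I$. So $\tilde e=\tilde z-H^{1/2}\beta^*$ is the same sum with $e_\ell$ in place of $z_\ell$.

We have $P_\ell\preceq2^{-\ell}A_\ell^{-1}$ and $I-P_\ell\preceq2^\ell A_\ell$. Together with \eqref{eq:own}, these give
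\[
\E\,P_\ell\preceq2^{1-\ell}I,\qquad
\E\,\|(I-P_\ell)e_\ell\|^2\le2^\ell\cdot16\,\theta^{3/4}\|r\|^2 .
\]
For $\ell\ge2$, the objects $P_{\ell-2}$, $P_{\ell-1}$ and $(I-P_\ell)e_\ell$ come from three different reservoirs, so they are independent. The remaining factors are contractions. Hence the $\ell$th term of $\tilde e$ has expected squared norm at most $2^{5-\ell}\cdot16\,\theta^{3/4}\|r\|^2$. This bound also holds for $\ell=0,1$. By Minkowski's inequality,
\[
\E\,\|\tilde e\|^2=O(\theta^{3/4})\,\|r\|^2 .
\]

\paragraph{The final estimator.} Now let $(A,z,e)$ come from the main reservoir. Let $P$ project onto the eigenvectors of $A$ with eigenvalue below $1-\theta^{1/4}$. The algorithm returns
\[
\hat\beta=H^{-1/2}\big((I-P)z+P\tilde z\big).
\]
The matrix $\bar A=\E\,A$ has its spectrum in $[1,(1-\sqrt\theta)^{-1}]$. So by \eqref{eq:inv},
\[
\sqrt\theta\;\E\,P\preceq\E[A+A^{-1}-2I]\preceq\bar A+(1+\tb)\bar A^{-1}-2I\preceq18\,\theta I .
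\]
Since $P$ is independent of $\tilde e$,
\begin{align*}
\E\,\|\hat\beta-\beta^*\|_H^2&=\E\,\|(I-P)e\|^2+\E\,\|P\tilde e\|^2\\
&\le\frac{\tb\,\|r\|^2}{1-\theta^{1/4}}+18\sqrt\theta\;\E\,\|\tilde e\|^2
=\big(1+O(\theta^{1/4})\big)\,\theta\,\|r\|^2 .
\end{align*}
Passing from $H$ to $Z$ costs a factor $(1-\sqrt\theta)^{-1}$. Taking $\theta=\epsilon/(1+C\epsilon^{1/4})$ with $C$ large proves the upper bound.

\paragraph{The lower bound.} This is a standard Bayesian argument on the matrix used in \cite{dw}; the order $d/\epsilon$ is known from \cite{cp}. Let $d=\bar d$ and let $X=[I,\dots,I]$ have $N$ blocks. Draw $\beta^\circ\sim\mathcal N(0,\nu I)$, and let $y$ be $X^\top\beta^\circ$ plus standard Gaussian noise.

After $s_i$ labels of coordinate $i$, however they were chosen, the posterior variance of $\beta_i^\circ$ is $1/(s_i+1/\nu)$. If at most $s$ labels are used in expectation, Jensen's inequality gives $\E\|\hat\beta-\beta^\circ\|^2\ge d^2/(s+d/\nu)$. On the other hand, $L(\hat\beta)-L(\beta^*)\ge N\|\hat\beta-\beta^*\|^2$. As $N\to\infty$, we have $\E\|\beta^*-\beta^\circ\|^2\to0$ and $\E\,L(\beta^*)/N\to d$. Thus $\epsilon\ge d/(s+d/\nu)$, and letting $\nu\to\infty$ gives $s\ge d/\epsilon$. \qed

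\section{Conclusions}

Recomputing leverage scores after each coin toss is enough to recover the sample sizes of volume sampling, to leading order. Because the order of the tosses is unrestricted, the method works in a single pass.

Our guarantees hold in expectation and are not uniform spectral bounds. We have not optimized the constants or run experiments. Two questions remain open. Can a reservoir attain the exact factor $(s+1)/(s+1-k)$ of \cite{gs} for all $s\ge k$? And does Theorem~\ref{thm:agn} hold with kernel access alone, where Frequent Directions is not available?

\end{document}
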